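# THE ROUTING ENVELOPE FROM A SINGLE MAXIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that chooses among selective classifiers after seeing the input can have higher risk than any of them. The main theorem of *Router-Uniform Selective Prediction under Candidate-Set Shift* bounds this risk by a ratio determined by two events, and shows that the bound is exact for deterministic labels. This note gives a simpler proof of the full theorem. Rank a wrong answer above a rejection, and a rejection above a correct answer. The ratio is then the risk of always choosing the top-ranked outcome, and one linear inequality compares every router with that choice. No ratio-monotonicity argument, separate zero-mass case, or piecewise oracle is needed. The synchronization and certification theorems of the same paper are derived as consequences.

## 1 INTRODUCTION

A vision-language classifier can answer differently on the same image when its list of candidate labels changes. If it may also abstain (El-Yaniv & Wiener, 2010), whoever picks the list influences both how often it errs and how often it answers. Selective risk is the quotient of these two frequencies.

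Anonymous (2027), henceforth *the source paper*, bounds this quotient over all routers in its Theorem 2, the two-event routing envelope. The paper's shared-gate principle and certificates are built around this result. Its proof bounds the wrong and correct masses separately and passes both bounds through a ratio. It then treats a degenerate case and constructs an oracle that meets both bounds at once.

The proof here starts from the worst available outcome on each image. Suppose that this outcome is a wrong answer on 5% of images, a rejection on 50%, and a correct answer on 45%. Always choosing it gives risk 0.10. Now charge 0.90 for a wrong answer, nothing for a rejection, and −0.10 for a correct answer. The worst choice has mean charge zero, and no router is charged more on any image. A nonpositive mean charge says exactly that the risk is at most 0.10. The general proof of the bound is this calculation with a letter in place of 0.10.

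## 2 MECHANISMS, GATES, AND ROUTERS

Let $(X,Y)\sim P$ be an image and its label. Each of finitely many mechanisms $j=1,\dots,J$ supplies a candidate set, from which a fixed model predicts $\hat y_j(x)$. Its loss is $L_j(x,y)=\mathbf 1\{\hat y_j(x)\ne y\}$, and its gate $A_j(x)\in\{0,1\}$ equals one when the prediction is accepted. The proofs use only that losses and gates are measurable and binary.

An *image-only router* $\pi\in\Pi_{\mathcal G}$ draws an index $I$ from a measurable kernel $\pi(\cdot\mid X)$, independently of $Y$ given $X$. An *oracle* may use a kernel $\pi(\cdot\mid X,Y)$, so oracles include image-only routers. In either case, coverage and risk are

$$
\mathcal C_\pi(A)=\mathbb E[A_I],\qquad 
\mathcal R_\pi(A)=\frac{\mathbb E[A_IL_I]}{\mathbb E[A_I]}. \tag{1}
$$

Risk requires positive coverage. As in the source paper, the worst risk of a class is taken to be zero if all its members have zero coverage.

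## 3 THE ENVELOPE AND THE WORST OUTCOME

Define

$$
e_A=P(\exists j: A_j=1,\ L_j=1),\qquad
s_A=P(\forall j: A_j=1,\ L_j=0),\qquad
d_A=\mathbb E\big[\min_j A_j\big],
$$

and put $B(A)=e_A/(e_A+s_A)$, with $0/0=0$.

**Theorem 1** (Routing envelope; Theorem 2 of the source paper). *For any fixed mechanisms, predictions, and gates:*

*(a) Every oracle with positive coverage, and hence every image-only router with positive coverage, satisfies $\mathcal R_\pi(A)\le B(A)$.*

*(b) If $e_A+s_A>0$, some oracle has risk $B(A)$. If also $Y=f_*(X)$ almost surely for a measurable $f_*$, some image-only router has risk $B(A)$.*

*(c) $\min_{\pi\in\Pi_{\mathcal G}}\mathcal C_\pi(A)=d_A$.*

*With stochastic labels, the worst image-only risk can be strictly smaller than $B(A)$.*

**Why one maximum is enough.** Encode a correct acceptance, a rejection, and an accepted error as $-1$, $0$, and $1$. Some outcome is $1$ exactly when the maximum is $1$, and all outcomes are $-1$ exactly when the maximum is $-1$. Thus $e_A$ and $s_A$ are the wrong and correct masses of a single selection, and $B(A)$ is its risk. The same selection maximizes the charge $A_j(L_j-B(A))$. Appendix A.1 gives the complete proof, and Appendix A.2 gives an example for the last assertion.

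**Corollary 2** (Synchronization; Theorem 3 of the source paper). *Replace every gate by $\bar A_j=\min_k A_k$. Minimum coverage is unchanged, $B(\bar A)\le B(A)$, and the worst image-only risk does not increase. Labels may be stochastic.*

Any routing of the synchronized system can be imitated in the original one. Since $B$ is the worst oracle risk, this observation proves both risk comparisons (Appendix A.3).

## 4 CERTIFYING A SHARED GATE

Fix $T$ shared gates $a_t$, each used by all mechanisms, and levels $\delta_R,\delta_C\in(0,1)$. Then draw $n$ i.i.d. pairs from $P$ and count

$$
n_t=\sum_i a_t(X_i),\qquad k_t=\sum_i a_t(X_i)\max_j L_j(X_i,Y_i).
$$

For $0\le k<m$, let $u_\delta(k,m)$ be the $(1-\delta)$-quantile of $\mathrm{Beta}(k+1,m-k)$. Set $u_\delta(m,m)=1$ for $m\ge0$. By the reflection symmetry of the beta family, the bounds in equation (10) of the source paper are

$$
U_t=u_{\delta_R/T}(k_t,n_t),\qquad V_t=1-u_{\delta_C/T}(n-n_t,n).
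$$

**Corollary 3** (Certification; Theorem 7 of the source paper). *With probability at least $1-\delta_R-\delta_C$, the inequalities $\mathcal R_\pi(a_t)\le U_t$ and $\mathcal C_\pi(a_t)\ge V_t$ hold for all $t$ and all routers with positive coverage. In particular, any gate with $U_t\le\alpha$ has risk at most $\alpha$ under all such routers, even if it is selected using the counts.*

Theorem 1 leaves one risk and one coverage to estimate for each gate. The remaining argument is classical and is written out in Appendix A.4.

## 5 COMPARISON OF THE PROOFS

Table 1 compares Appendix A.1 below with Appendix A.2 of the source paper. The main saving is that the bound and its attainment become one argument: the oracle that attains $B(A)$ is also the one against which all routers are compared.

Table 1: Steps in the two proofs of the envelope theorem.

| Step | Source paper | This note |
|---|---|---|
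| Pointwise risk estimates | Two, for wrong and correct mass | One |
| Passage to the ratio | Monotonicity of $b/(b+c)$ in both variables | Division by coverage |
| Case $e_A+s_A=0$ | Separate argument | Covered by the same line |
| Attaining oracle | Three branches, with a check that the third is available | The maximizer already used |
| Deterministic labels | Substitute $f_*(X)$ | Same |
| Minimum coverage | Choose the smallest gate | Same |

## 6 RELATED WORK

**Upper conditional probabilities.** The envelope formula predates its use for routing. View the available outcomes as a random subset of $\{-1,0,1\}$. Then $e_A$ is the plausibility of $\{1\}$ and $s_A$ is the belief of $\{-1\}$. The ratio $B(A)$ is the upper conditional probability of $\{1\}$ given $\{-1,1\}$ in Fagin & Halpern (1990, Theorem 2.2), who trace the formula to Dempster (1967, equation 4.8). Their statement assumes that the conditioning event has positive belief, which here means $d_A>0$. Theorem 1 does not need this assumption, and its proof does not use their result.

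**Linearizing a ratio.** Testing a ratio through the sign of a difference is the device of Dinkelbach (1967). It also underlies the generalized Bayes rule of Walley (1991) and the bounds on conditional expectations of van Eekelen (2024). Wang et al. (2026) use the same charge, $A(L-\alpha)$, to calibrate selective predictors and routing cascades. Here it is evaluated at $\alpha=B(A)$, where its pointwise maximum has mean zero.

**Ordered outcomes.** Pricing a rejection between a correct and a wrong answer is the reject-option model of Chow (1970). Adding $B(A)$ to the charge gives his loss with rejection cost $B(A)$. The fact that worse outcomes raise selective risk is also a three-valued case of the monotonicity of the gain–loss ratio (Bernardo & Ledoit, 2000; Cherny & Madan, 2009).

**Risk certification.** The proof of Corollary 3 follows the source paper. It combines the bounds of Clopper & Pearson (1934) with conditioning on the accepted count and a union bound, as in Geifman & El-Yaniv (2017).

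## 7 LIMITATIONS AND CONCLUSION

The source proof is already short and elementary, so the simplification is modest in absolute length. The three results belong to the source paper, and the tools are classical. The contribution is the argument for the risk bound and its attainment. No simplification is claimed for the coverage identity or the binomial step.

The two events in the envelope are the two nonzero values of one maximum. The envelope is therefore the risk of one oracle, and a single inequality shows that no router has higher risk.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-verified.

## A PROOFS AND AN EXAMPLE

### A.1 Proof of Theorem 1

Write $B=B(A)$, and let $W(x,y)$ be the first index maximizing $Z_j=A_j(2L_j-1)\in\{-1,0,1\}$. By definition, $e_A=P(Z_W=1)$ and $s_A=P(Z_W=-1)$. So the oracle $W$ has coverage $e_A+s_A$, and it has risk $B$ when this is positive. If $Y=f_*(X)$ almost surely, the image-only index $W(X,f_*(X))$ agrees with it almost surely. This is (b).

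For $Z_j=-1,0,1$, the charge $A_j(L_j-B)$ takes the values $-B\le0\le1-B$, so $W$ maximizes it too. Hence any oracle with index $I$ and positive coverage satisfies

$$
\mathcal C_\pi(A)\big(\mathcal R_\pi(A)-B\big)
=\mathbb E[A_I(L_I-B)]
\le\mathbb E[A_W(L_W-B)]
=e_A-B(e_A+s_A)=0,
$$

which gives (a). Finally, $A_I\ge\min_jA_j$, with equality for the first minimizing index, which depends only on $X$. Taking expectations gives (c). □

### A.2 A gap with stochastic labels

Take a single image whose label is uniform on $\{1,2\}$. For $j=1,2$, let mechanism $j$ offer only the label $j$ and always accept. Exactly one mechanism is wrong for each label, so $e_A=1$, $s_A=0$, and $B(A)=1$. An image-only index is independent of $Y$, so its risk is $1/2$. □

### A.3 Proof of Corollary 2

Put $D=\min_jA_j$. By Theorem 1(c), both systems have minimum coverage $\mathbb E[D]$. For the risks, use the imitation argument of the source paper. Given an index $I$, let $I'=I$ where $D=1$, and let $I'$ be the first index with $A_j=0$ elsewhere. Then

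$$
A_{I'}=D=\bar A_I,\qquad A_{I'}L_{I'}=\bar A_IL_I,
$$

and $I'$ is image-only whenever $I$ is. Every risk attainable under $\bar A$ is thus attainable under $A$, both among image-only routers and among oracles. By Theorem 1(a) and (b), the worst oracle risks are $B(\bar A)$ and $B(A)$. Both comparisons follow. □

### A.4 Proof of Corollary 3

First, if $K\sim\mathrm{Binomial}(m,q)$, then

$$
\Pr\{u_\delta(K,m)<q\}\le\delta. \tag{2}
$$

If no $k$ has $u_\delta(k,m)<q$, the event is empty. Otherwise let $k$ be the largest such value, so that $k<m$. Represent $K$ as the number of points in $[0,q]$ among $m$ independent uniform points in $[0,1]$. The event in (2) implies $K\le k$, so the $(k+1)$-st smallest point exceeds $q$, and hence exceeds $u_\delta(k,m)$. This order statistic has law $\mathrm{Beta}(k+1,m-k)$, so it exceeds $u_\delta(k,m)$ with probability $\delta$.

Now fix $t$ and put $p_t=\mathbb E[a_t(X)]$, the coverage of every router. If $p_t=0$, there is nothing to prove for this gate. Otherwise,

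$$
B(a_t)=P\big(\max_jL_j=1\mid a_t=1\big).
$$

Given the set of accepted sample indices, the accepted pairs are i.i.d. from $P(\cdot\mid a_t=1)$. Therefore $k_t\mid n_t\sim\mathrm{Binomial}(n_t,B(a_t))$. Also, $n-n_t\sim\mathrm{Binomial}(n,1-p_t)$. Applying (2) conditionally to the first count and directly to the second gives

$$
\Pr\{U_t<B(a_t)\}\le\delta_R/T,\qquad \Pr\{V_t>p_t\}\le\delta_C/T.
$$

By a union bound, none of these events occurs for any such $t$ with probability at least $1-\delta_R-\delta_C$. In that case, Theorem 1(a) gives $\mathcal R_\pi(a_t)\le B(a_t)\le U_t$, and $\mathcal C_\pi(a_t)=p_t\ge V_t$, for every $t$ and every router with positive coverage. □
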